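\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Top}{top}

\title{A Rank-One Cubic Newton Method for\\ Federated Matrix Completion Problems}
\author{Claude}
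\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated matrix completion, clients holding disjoint rows of a partially observed matrix fit private row factors and a shared $r\times n$ factor. Hytla, Nghia, Phan and Rice showed that $\cO(\epsilon^{-2})$ communication rounds, with messages of $\cO(rn)$ numbers, suffice to reach an $\epsilon$-stationary point. We lower this to $\cO(\epsilon^{-3/2})$ rounds, with the same order of message size and the same client sampling, when the private regularizers are smooth and strongly convex. The shared regularizer may be nonsmooth and nonconvex. The bound has no logarithmic factor and no explicit dependence on the numbers of users, items or clients. For the squared loss with ridge private regularizers it needs no boundedness assumption. The proof splits the Hessian of the reduced objective into pieces that are Lipschitz in the nuclear norm, and shows that one rank-one correction per piece and per round preserves the rate of the cubic Newton method. For arbitrary private regularizers, including the $\ell_1$-norm, a second method keeps $\cO(\epsilon^{-2})$ rounds but, for fixed rank and $n\ge1/\epsilon$, lowers the communication per client from $\cO(n\epsilon^{-2})$ to $\cO(n\epsilon^{-5/3})$ numbers.
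\end{abstract}

\section{Introduction}

A recommendation system observes only a few entries of its user--item matrix $M\in\R^{m\times n}$. Matrix completion (MC) predicts the others by fitting a product $UV$, with $U\in\R^{m\times r}$ and $V\in\R^{r\times n}$, to the observations \cite{koren}. In federated learning (FL) the rows are divided among $p$ clients. Client $i$ knows the entries of $M_i\in\R^{m_i\times n}$ indexed by a set $\Omega_i$, and it transmits neither $M_i$ nor its factor $U_i$. With the help of a server, the clients solve
\begin{equation}\label{model}
\min_{\bU,V}\ \Phi(\bU,V):=\frac1p\sum_{i=1}^p\big[f_i(U_i,V)+R_i(U_i)\big]+R(V),
\qquad f_i(U_i,V):=\sum_{(t,j)\in\Omega_i}\ell_{itj}\big((U_iV)_{tj}\big),
\end{equation}
where $\bU=[U_1;\dots;U_p]$. The main example is the squared loss $\ell_{itj}(z)=\frac12(z-(M_i)_{tj})^2$. We call $R_i$ the private regularizers and $R$ the shared regularizer. Constraints are included in them as indicator functions.

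Hytla, Nghia, Phan and Rice \cite{hytla} introduced a linearized ADMM, \texttt{FedMC-ADMM}, for this problem with convex regularizers. Client $i$ takes part in each round with probability $p_i\ge p_{\min}>0$ and uploads two $r\times n$ matrices. Their main theorem \cite[Theorem 4.8]{hytla} bounds the root mean square of $\dist(0,\partial\Phi)$ by $\cO(K^{-1/2})$ after $K$ rounds, which gives $\cO(\epsilon^{-2})$ rounds. It assumes a lower bound on the augmented Lagrangian and bounds on the Lipschitz constants along the iterates. Its proof uses only Lipschitz properties of $\nabla f_i$.

We show that the product structure in \eqref{model} allows a better exponent. For smooth, strongly convex private regularizers, our method \texttt{FedMC-Cubic} has rate $\cO(K^{-2/3})$ and needs $\cO(\epsilon^{-3/2})$ rounds (Theorem~\ref{thm:rounds}). A sampled client uploads about $3rn$ numbers. For the squared loss, $R_i=\frac\lambda2\|\cdot\|^2$, and any proper lower semicontinuous $R\ge0$, the expected number of rounds is at most
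\[
\frac{942\,\sqrt r\,\bar\mu\,\big(\bar\mu^2+R(V^0)\big)}{p_{\min}\,\lambda^{3/4}\,\epsilon^{3/2}},
\qquad \bar\mu^2:=\frac1p\sum_{i=1}^p\sum_{(t,j)\in\Omega_i}(M_i)_{tj}^2 .
\]
This holds for every observation pattern and every initial point $V^0\in\dom R$, with no hypothesis on the iterates.

Two facts give the result. First, after $U_i$ is minimized out, the Hessian in $V$ is a block-diagonal operator minus a Schur complement term, and both this term and the individual blocks are Lipschitz in the \emph{nuclear} norm (Lemma~\ref{lem:verify}). Second, an operator of this kind can be tracked by greedy rank-one corrections, with a sum of cubed errors that is bounded independently of the dimension (Lemma~\ref{lem:top}).

For nonsmooth private regularizers we do not improve the exponent in the number of rounds, but we do reduce the amount of data exchanged. Our second method, \texttt{FedMC-Lazy}, accepts arbitrary lower semicontinuous $R_i$ and $R$ for which $\Phi$ has a bounded level set. For fixed rank it transmits $\cO(n\epsilon^{-5/3}+\min\{n,\epsilon^{-2/3}\}\epsilon^{-2})$ numbers per client (Theorem~\ref{thm:lazy}), compared with $\cO(n\epsilon^{-2})$ in \cite{hytla}.

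\section{Related Work}

Wang and Chang \cite{wangchang} analyzed federated matrix factorization by model averaging and by gradient sharing. Nonsmooth regularizers on both factors were treated in \cite{hytla}, whose model and sampling scheme we adopt. Zhu et al.\ \cite{zhu} allow orthogonality constraints and prove sublinear convergence up to a residual error. Linear convergence is known for incoherent low-rank matrices with random observations \cite{abbasi}; we make no statistical assumption. Rates based on the Kurdyka--{\L}ojasiewicz property, as in \cite{palm}, involve constants of the individual instance and are not worst-case bounds of the kind studied here.

For general composite FL problems, splitting methods such as FedDR \cite{feddr} also need $\cO(\epsilon^{-2})$ rounds. On smooth problems, accelerated gradient methods reach $\tilde\cO(\epsilon^{-7/4})$, or $\tilde\cO(\epsilon^{-5/3})$ with Lipschitz third derivatives \cite{carmon}. These gains do not extend to general composite problems. Hamaguchi, Marumo and Takeda \cite{hamaguchi} proved that deterministic first-order methods need $\Omega(\epsilon^{-2})$ gradients even for a quadratic over a known polytope.

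The cubic Newton method of Nesterov and Polyak \cite{np} takes $\cO(\epsilon^{-3/2})$ steps, but a Hessian has $d^2$ entries, where $d=rn$. Reusing Hessians \cite{doikov} gives $\cO(\sqrt d\,\epsilon^{-3/2})$ rounds with messages of size $\cO(d)$ \cite{c2eden}. Combining reuse with acceleration gives $\tilde\cO(d^{1/3}\epsilon^{-3/2}+d)$ gradient evaluations \cite{adil}. Liu et al.\ \cite{agmas} remove the dimension when the Hessian has bounded nuclear norm, at the rate $\tilde\cO(\epsilon^{-5/3})$. Table~\ref{tab} compares these bounds.

Several ingredients of our methods are known. Eliminating $U_i$ is variable projection \cite{golub}. Keeping one model per client, centered where that client was last contacted, is incremental majorization-minimization \cite{mairal}, extended to higher order by Lupu and Necoara \cite{lupu}. The closest algorithmic work is FedNL \cite{fednl}, from which we take the idea of sending a low-rank compression of the Hessian error and including this error in a Lyapunov function; see also \cite{shed,compressed}. The analysis of FedNL uses contraction of the squared Frobenius norm, for which a rank-one correction guarantees only the factor $1-1/d$. Our second method combines alternating proximal steps \cite{palm}, lazy communication \cite{lag}, and the rule of sending a singular vector once its singular value exceeds a threshold \cite{ghashami}.

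In summary, the new elements are the nuclear-norm regularity of matrix completion, the dimension-free analysis of rank-one tracking, and the resulting communication bounds.

\begin{table}[ht]
\centering
\caption{Round complexities, with $d=rn$. For centralized methods, one evaluation of derivatives counts as one round with full participation. Only the first row allows nonsmooth private regularizers.}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Method & Shared regularizer & Message size & Rounds\\
\midrule
\texttt{FedMC-ADMM} \cite{hytla} & convex & $\cO(d)$ & $\cO(\epsilon^{-2})$\\
Accelerated methods \cite{carmon,agmas} & smooth & $\cO(d)$ & $\tilde\cO(\epsilon^{-5/3})$\\
Hessian reuse \cite{adil} & smooth & $\cO(d)$ & $\tilde\cO(d^{1/3}\epsilon^{-3/2}+d)$\\
Cubic Newton \cite{np,hamaguchi} & smooth or convex & $\cO(d^2)$ & $\cO(\epsilon^{-3/2})$\\
\texttt{FedMC-Cubic} (this paper) & lower semicontinuous & $\cO(d)$ & $\cO(\epsilon^{-3/2})$\\
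\bottomrule
\end{tabular}
\end{table}

\section{Notations and Preliminaries}

We write $[p]=\{1,\dots,p\}$. Vectors and matrix variables carry the Euclidean (Frobenius) norm $\|\cdot\|$. For a linear operator $X$, the spectral, Frobenius and nuclear norms are $\|X\|_2$, $\|X\|_F$ and $\|X\|_*$, and the adjoint is $X^*$. We use the inequalities
\begin{equation}\label{eq:norms}
\|X^*ZY\|_*\le\|X\|_F\|Z\|_2\|Y\|_F,\qquad \|uu^T-vv^T\|_*\le(\|u\|+\|v\|)\|u-v\|.
\end{equation}
Let $X=\sum_l\sigma_lz_lz_l^*$ be a spectral decomposition of a self-adjoint operator, with $|\sigma_1|\ge|\sigma_2|\ge\cdots$. We put $\Top(X):=\sigma_1z_1z_1^*$ and $\tr|X|^3:=\sum_l|\sigma_l|^3$. The operator $\Top(X)$ is described by one vector and one sign.

The symbol $\partial$ denotes the limiting subdifferential. A point is \emph{$\epsilon$-stationary} if $\dist(0,\partial\Phi)\le\epsilon$ there. We need three standard rules \cite[Theorem 10.1, Exercise 8.8, Proposition 10.5]{rw}.

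\begin{lemma}\label{lem:calculus}
Let $g$ be proper and lower semicontinuous.
\begin{enumerate}[label={\rm(\alph*)},nosep]
\item If $x\in\dom g$ is a local minimizer of $g$, then $0\in\partial g(x)$.
\item If $f$ is continuously differentiable, then $\partial(f+g)=\nabla f+\partial g$.
\item If $g(x_1,\dots,x_l)=\sum_jg_j(x_j)$, then $\partial g=\partial g_1\times\dots\times\partial g_l$ on $\dom g$.
\end{enumerate}
\end{lemma}

Let $S_k\subseteq[p]$ be the set of clients sampled in round $k\ge1$, and let $\E_k$ be the expectation conditional on $S_1,\dots,S_{k-1}$. All other choices in our algorithms follow fixed deterministic rules. The next assumption holds throughout.

\begin{assumption}\label{ass:basic}
\leavevmode
\begin{enumerate}[label={\rm(\alph*)},nosep]
\item The functions $R_i$ and $R$ are proper and lower semicontinuous, and $\inf\Phi>-\infty$.
\item Each $\ell_{itj}$ is twice differentiable, $|\ell_{itj}''|\le1$, and $\ell_{itj}''$ is $\kappa$-Lipschitz.
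\item Conditionally on $S_1,\dots,S_{k-1}$, each client belongs to $S_k$ with probability at least $p_{\min}>0$.
\end{enumerate}
\end{assumption}

By (c), if $\Theta_1,\dots,\Theta_p\ge0$ are determined by $S_1,\dots,S_{k-1}$, then
\begin{equation}\label{eq:sampling}
\E_k\sum_{i\in S_k}\Theta_i\ge p_{\min}\sum_{i=1}^p\Theta_i .
\end{equation}
We set $\mu_i^2:=\sum_{(t,j)\in\Omega_i}\ell_{itj}'(0)^2$, $\mu:=\max_i\mu_i$ and $\bar\mu^2:=\frac1p\sum_i\mu_i^2$. For the squared loss, $\mu_i$ is the norm of the observed part of $M_i$.

\section{Algorithm Description and Convergence Analysis}

\subsection{Algorithm Description}

Fix a client and omit its index. Let $u_t^T$ be the rows of $U$ and $v_j$ the columns of $V$. For $(t,j)\in\Omega$ put $e_{tj}=\ell_{tj}'(u_t^Tv_j)$ and $w_{tj}=\ell_{tj}''(u_t^Tv_j)$, and set both to zero otherwise. Let $G=\nabla^2_{UU}f$ and $D=\nabla^2_{VV}f$, and let $C$ be the derivative of $\nabla_Uf$ with respect to $V$. In terms of $r\times r$ blocks,
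\begin{equation}\label{eq:blocks}
\begin{gathered}
G=\diag_t\Big(\sum_jw_{tj}v_jv_j^T\Big),\qquad C_{tj}=w_{tj}v_ju_t^T+e_{tj}I_r,\\
D=\diag_j(A_j),\qquad A_j:=\sum_tw_{tj}u_tu_t^T .
\end{gathered}
\end{equation}

In this section the losses are convex, and each $R_i$ is finite, twice continuously differentiable and $\lambda$-strongly convex with $\lambda>0$. Define
\[
\phi_i(V):=\min_U\big[f_i(U,V)+R_i(U)\big],\qquad \bar\Phi(V):=\frac1p\sum_{i=1}^p\phi_i(V)+R(V),
\]
and let $U_i(V)$ be the unique minimizer. For the squared loss and a ridge regularizer, computing $U_i(V)$ takes one $r\times r$ linear system per user. Write $\tilde G_i=G_i+\nabla^2R_i\succeq\lambda I$. By the implicit function theorem, $U_i(\cdot)$ has derivative $-\tilde G_i^{-1}C_i$, and
\begin{equation}\label{eq:reduced}
\nabla\phi_i(V)=\nabla_Vf_i(U_i(V),V),\qquad
\nabla^2\phi_i(V)=\diag_j\big(A_{ij}(V)\big)-\Gamma_i(V),
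\end{equation}
where $\Gamma_i:=C_i^*\tilde G_i^{-1}C_i$ and all operators are evaluated at $(U_i(V),V)$. With $\bU(V)=[U_1(V);\dots;U_p(V)]$, Lemma~\ref{lem:calculus} gives
\begin{equation}\label{eq:same}
\dist\big(0,\partial\Phi(\bU(V),V)\big)=\dist\big(0,\partial\bar\Phi(V)\big).
\end{equation}

For each client, the server stores the last point $W_i$ sent to it and the gradient $Y_i=\nabla\phi_i(W_i)$. Both sides store estimates $\hat A_{ij}$ and $\hat\Gamma_i$, which define $B_i:=\diag_j(\hat A_{ij})-\hat\Gamma_i$. Given a parameter $H_i>0$, the client measures their errors by
\begin{equation}\label{eq:errors}
X_i:=\frac{\Gamma_i(W_i)-\hat\Gamma_i}{H_i},\qquad
\nu_i:=\max_j\frac{\|A_{ij}(W_i)-\hat A_{ij}\|_*}{H_i},\qquad
\theta_i:=\|X_i\|_2+\nu_i .
\end{equation}
A superscript $k$ indicates the value of a stored quantity at the start of round $k$. The server works with the model
\[
Q^k(V):=R(V)+\frac1p\sum_{i=1}^p\Big[\langle Y_i^k,V-W_i^k\rangle+\frac12\langle B_i^k(V-W_i^k),V-W_i^k\rangle+6H_i\|V-W_i^k\|^3\Big].
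\]
It monitors progress through
\begin{equation}\label{eq:cert}
\cE_i^k:=H_i\Big(\|V^k-W_i^k\|^3+\frac{(\theta_i^k)^3}{96}\Big),\qquad \cE^k:=\frac1p\sum_{i=1}^p\cE_i^k .
\end{equation}
The method is stated in Algorithm~\ref{alg:cubic}.

\begin{algorithm}[ht]
\caption{FedMC-Cubic}\label{alg:cubic}
\DontPrintSemicolon
\KwIn{$V^0\in\dom R$, parameters $H_i>0$, tolerances $\eta_k\ge0$.}
Every client sets $W_i=V^0$, $\hat A_{ij}=0$, $\hat\Gamma_i=0$, and sends $Y_i=\nabla\phi_i(V^0)$ and $\theta_i$.\;
\For{$k=1,2,\dots$}{
\textbf{[Server update]} Find $V^k$ with $Q^k(V^k)\le Q^k(V^{k-1})$ and $\dist(0,\partial Q^k(V^k))\le\eta_k$. Compute $\cE^k$.\;
\textbf{[Communication]} Draw $S_k$ and send $V^k$ to its members.\;
\textbf{[Local update]} Each $i\in S_k$ sets $W_i\gets V^k$, $Y_i\gets\nabla\phi_i(V^k)$, and
\[
\hat\Gamma_i\gets\hat\Gamma_i+\Top\big(\Gamma_i(V^k)-\hat\Gamma_i\big),\qquad
\hat A_{ij}\gets\hat A_{ij}+\Top\big(A_{ij}(V^k)-\hat A_{ij}\big)
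\]
for all $j\in[n]$. The other clients keep their state.\;
\textbf{[Communication]} Each $i\in S_k$ sends $Y_i$, the $n+1$ corrections, and the new $\theta_i$.\;
}
\end{algorithm}

\begin{remark}[Cost of a round]
A sampled client receives $rn$ numbers and sends $3rn+1$ numbers and $n+1$ signs. We treat the local minimization and the eigenvector computations as exact. The estimate $\hat\Gamma_i$ can be stored as a list that gains one $r\times n$ matrix per participation.

The model $Q^k$ is coercive by \eqref{eq:taylor} below, so a global minimizer exists and is admissible with $\eta_k=0$. Global minimization is not required: for convex $R$ and $\eta_k>0$, finitely many proximal gradient steps with backtracking from $V^{k-1}$ suffice, and they use no communication.

As in \cite{hytla}, the initialization and the point at which stationarity is measured involve all clients. Here each client computes $U_i(V)$ once it receives the final $V$. These two exchanges are not counted below.
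\end{remark}

\subsection{Convergence Analysis}

The analysis uses the following condition on the parameters $H_i$, which Lemma~\ref{lem:verify} verifies with explicit constants.

\begin{assumption}\label{ass:H}
There is a convex set $\mathcal C\supseteq\dom R$ such that, for all $i\in[p]$ and $V,V'\in\mathcal C$,
\[
\|\Gamma_i(V)-\Gamma_i(V')\|_*\le H_i\|V-V'\|,\qquad
r\max_j\|A_{ij}(V)-A_{ij}(V')\|_*\le H_i\|V-V'\|.
\]
\end{assumption}

The two parts of the Hessian are kept separate because the nuclear norm of the whole block-diagonal part can be of order $n$. We begin with bounds on the blocks \eqref{eq:blocks}, which need only Assumption~\ref{ass:basic}(b).

\begin{lemma}\label{lem:blocks}
For $b>0$ put $L:=b^2+\sqrt r(\mu+b^2)$ and $h:=\kappa b^3+2\sqrt r\,b$. Suppose $U,U',V,V'$ have norm at most $b$, and let $\xi=\|U-U'\|+\|V-V'\|$. With primes denoting evaluation at $(U',V')$, we have for every $j$
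\[
\|G\|_2,\ \|A_j\|_*,\ \|C\|_F\le L,\qquad
\|G-G'\|_2,\ \|A_j-A_j'\|_*,\ \|C-C'\|_F\le h\xi .
\]
\end{lemma}

\begin{proof}
We have $\|e\|\le\mu+\|UV\|\le\mu+b^2$ and $\sum_{t,j}\|v_ju_t^T\|_F^2\le b^4$, so $\|C\|_F\le L$. Also $\|A_j\|_*\le\sum_t\|u_t\|^2\le b^2$.

Since $\|UV-U'V'\|\le b\xi$, we have $\|e-e'\|\le b\xi$ and $|w_{tj}-w'_{tj}|\le\kappa b\xi$. Moreover $\sum_{t,j}\|v_ju_t^T-v_j'(u_t')^T\|_F^2\le b^2\xi^2$. Hence $\|C-C'\|_F\le(\kappa b^3+b+\sqrt r\,b)\xi$. By \eqref{eq:norms} and the Cauchy--Schwarz inequality,
\[
\|A_j-A_j'\|_*\le\kappa b\xi\sum_t\|u_t\|^2+\sum_t(\|u_t\|+\|u_t'\|)\|u_t-u_t'\|\le(\kappa b^3+2b)\xi .
\]
The blocks of $G$ obey the same bounds as $A_j$, with $U$ and $V$ exchanged.
\end{proof}

\begin{lemma}[Nuclear-norm regularity]\label{lem:verify}
Let $\omega_i:=3\|\Gamma_i(V^0)\|_2^2\|\Gamma_i(V^0)\|_*+r\max_j\|A_{ij}(V^0)\|_*^3$.
\begin{enumerate}[label={\rm(\alph*)}]
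\item For the squared loss and $R_i=\frac\lambda2\|\cdot\|^2$, Assumption~\ref{ass:H} holds on $\mathcal C=\R^{r\times n}$ with $H_i=8r\mu_i^2\lambda^{-3/2}$. Moreover $\omega_i\le6r\mu_i^6\lambda^{-3}$.
\item For general convex losses, suppose that each $\nabla^2R_i$ is $\rho$-Lipschitz in the spectral norm and that $\|V\|\le b_0$ on $\dom R$. Take $L$ and $h$ from Lemma~\ref{lem:blocks} with
\[
b=\max\Big\{b_0,\ \frac{\mu b_0+\max_i\|\nabla R_i(0)\|}{\lambda}\Big\}.
\]
Then Assumption~\ref{ass:H} holds with $H_i=r(h+\rho)(1+L/\lambda)^3$. Moreover $\omega_i\le3L^6\lambda^{-3}+rL^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The minimization over $U$ separates by rows. Fix a row $t$. Let $y\in\R^n$ be its data, padded with zeros, let $P_t$ be the diagonal projector onto its observed positions, and put $V_t=VP_t$. The minimizer and the optimal value for this row are
\[
u(V)=V_t(\lambda I+V_t^TV_t)^{-1}y,\qquad \phi^t(V)=\frac\lambda2\,y^T(\lambda I+V_t^TV_t)^{-1}y .
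\]
Since $\sigma/(\lambda+\sigma^2)\le1/(2\sqrt\lambda)$ for all $\sigma\ge0$, we have $\|u\|\le\|y\|/(2\sqrt\lambda)$. Now set
\[
J(V)=\begin{pmatrix}\sqrt\lambda I_n&V_t^T\\-V_t&\sqrt\lambda I_r\end{pmatrix},\qquad \bar y=\begin{pmatrix}y\\0\end{pmatrix}.
\]
Block elimination shows that $u$ is the lower block of $J^{-1}\bar y$ and that $\phi^t=\frac{\sqrt\lambda}2\bar y^TJ^{-1}\bar y$.

The matrix $J-\sqrt\lambda I$ is skew-symmetric, so $\|J^{-1}\|_2\le\lambda^{-1/2}$. Because $J$ is affine in $V$, the $l$-th derivative of $J^{-1}$ in unit directions is, up to sign, a sum of $l!$ products. Each has $l+1$ factors $J^{-1}$ and $l$ factors of spectral norm at most one. This derivative therefore has spectral norm at most $l!\,\lambda^{-(l+1)/2}$. Taking $l=1,2,3$ gives
\begin{gather*}
\|u(V)-u(V')\|\le\frac{\|y\|}{\lambda}\|V-V'\|,\qquad \|\nabla^2\phi^t(V)\|_2\le\frac{\|y\|^2}{\lambda},\\
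\|\nabla^2\phi^t(V)-\nabla^2\phi^t(V')\|_2\le3c_t\|V-V'\|,\qquad c_t:=\|y\|^2\lambda^{-3/2}.
\end{gather*}
By \eqref{eq:norms}, the map $V\mapsto uu^T$ is $c_t$-Lipschitz in the nuclear norm. Hence each $A_{ij}$ is Lipschitz in that norm with constant $\sum_tc_t=\mu_i^2\lambda^{-3/2}$.

Formula \eqref{eq:reduced} for one row reads $\nabla^2\phi^t=D^t-\Gamma^t$, where $D^t(S)=uu^TSP_t$ and $\Gamma^t$ has rank at most $r$. Thus $\Gamma^t$ is $4c_t$-Lipschitz in the spectral norm. The difference $\Gamma^t(V)-\Gamma^t(V')$ has rank at most $2r$, so $\Gamma^t$ is $8rc_t$-Lipschitz in the nuclear norm. Since $\Gamma_i=\sum_t\Gamma^t$, the stated $H_i$ is valid.

Finally, $\|\Gamma^t\|_2\le\|D^t\|_2+\|\nabla^2\phi^t\|_2\le5\|y\|^2/(4\lambda)$. Therefore $\|\Gamma_i\|_2\le5\mu_i^2/(4\lambda)$ and $\|\Gamma_i\|_*\le5r\mu_i^2/(4\lambda)$, while $\|A_{ij}\|_*\le\mu_i^2/(4\lambda)$. This gives $\omega_i\le\frac{376}{64}r\mu_i^6\lambda^{-3}$.

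(b) Let $\mathcal C$ be the ball of radius $b_0$. For $V\in\mathcal C$, strong convexity gives $\lambda\|U_i(V)\|\le\|\nabla_Uf_i(0,V)+\nabla R_i(0)\|\le\lambda b$, so Lemma~\ref{lem:blocks} applies. In particular $U_i(\cdot)$ is $(L/\lambda)$-Lipschitz on $\mathcal C$, and $\xi\le(1+L/\lambda)\|V-V'\|$. Write
\[
\Gamma-\Gamma'=(C-C')^*\tilde G^{-1}C+(C')^*\big(\tilde G^{-1}-(\tilde G')^{-1}\big)C+(C')^*(\tilde G')^{-1}(C-C').
\]
By \eqref{eq:norms}, $\|\Gamma-\Gamma'\|_*\le\big(2Lh/\lambda+L^2(h+\rho)/\lambda^2\big)\xi$. Together with $\|A_j-A_j'\|_*\le h\xi$, this proves the claim on $H_i$. The bound on $\omega_i$ follows from $\|\Gamma\|_*\le L^2/\lambda$ and $\|A_j\|_*\le L$.
\end{proof}

In case (a), a client with $\mu_i=0$ has $\phi_i\equiv0$, and its terms are simply omitted from all sums.

The next lemma is the key to the analysis. Its first part involves no dimension.

\begin{lemma}[Rank-one tracking]\label{lem:top}
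Let $X$ and $E$ be self-adjoint, and let $X^+=X+E-\Top(X+E)$.
\begin{enumerate}[label={\rm(\alph*)},nosep]
\item We have $2\tr|X^+|^3+\|X^+\|_2^3\le2\tr|X|^3+32\|E\|_*^3$.
\item If the operators act on $\R^r$, then $\|X^+\|_*\le(1-1/r)(\|X\|_*+\|E\|_*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(z_l)$ be an orthonormal eigenbasis of $X+E$, with eigenvalues $\sigma_l$, and put $\sigma=\max_l|\sigma_l|$. Then $\sigma_l=x_l+y_l$, where $x_l=\langle z_l,Xz_l\rangle$ and $y_l=\langle z_l,Ez_l\rangle$. The tangent inequality for the convex function $|\cdot|^3$ at $\sigma_l$ gives $|\sigma_l|^3\le|x_l|^3+3\sigma^2|y_l|$.

The diagonal of a symmetric matrix is the image of its eigenvalues under a doubly stochastic matrix. By Jensen's inequality, $\sum_l|x_l|^3\le\tr|X|^3$ and $\sum_l|y_l|\le\|E\|_*$. Therefore
\[
\tr|X^+|^3=\sum_l|\sigma_l|^3-\sigma^3\le\tr|X|^3+3\sigma^2\|E\|_*-\sigma^3 .
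\]
Since $\|X^+\|_2\le\sigma$, the left side of (a) is at most $2\tr|X|^3+6\sigma^2\|E\|_*-\sigma^3$. This expression is largest at $\sigma=4\|E\|_*$, which proves (a). Part (b) follows from $\|X^+\|_*=\|X+E\|_*-\sigma$ and $\sigma\ge\|X+E\|_*/r$.
\end{proof}

We now build a Lyapunov function. Put $d_i^k:=\|V^k-W_i^k\|$ and
\begin{align*}
\hat\phi_i^k(V)&:=\phi_i(W_i^k)+\langle Y_i^k,V-W_i^k\rangle+\tfrac12\langle B_i^k(V-W_i^k),V-W_i^k\rangle,\\
\psi_i^k&:=2\tr|X_i^k|^3+\|X_i^k\|_2^3+r(\nu_i^k)^3,\\
\cL^k&:=R(V^k)+\frac1p\sum_{i=1}^p\Big[\hat\phi_i^k(V^k)+6H_i(d_i^k)^3+\frac{H_i}{12}\psi_i^k\Big].
\end{align*}
The bounds are expressed through
\begin{equation}\label{eq:Delta}
\bar H:=\frac1p\sum_{i=1}^pH_i,\qquad \Delta:=\bar\Phi(V^0)-\inf\Phi+\frac1p\sum_{i=1}^p\frac{\omega_i}{12H_i^2}.
\end{equation}

\begin{lemma}\label{lem:descent}
Under Assumption~\ref{ass:H}, for every realization of the sampling and every $k\ge1$,
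\begin{gather}
\cL^{k+1}\le\cL^k-\frac1p\sum_{i\in S_k}\cE_i^k,\qquad \bar\Phi(V^k)\le\cL^k\le\inf\Phi+\Delta,\label{eq:descent}\\
\dist\big(0,\partial\Phi(\bU(V^k),V^k)\big)\le\eta_k+24\bar H^{1/3}(\cE^k)^{2/3}.\label{eq:residual}
\end{gather}
\end{lemma}

\begin{proof}
We omit the indices $i$ and $k$ where possible. By \eqref{eq:reduced}, $\nabla^2\phi$ is $2H$-Lipschitz on $\mathcal C$ in the spectral norm, and $\|\nabla^2\phi(W)-B\|_2\le H\theta$. For $V\in\mathcal C$ and $d=\|V-W\|$, Taylor's formula gives
\begin{align}
|\phi(V)-\hat\phi(V)|&\le H\Big(\frac{\theta d^2}2+\frac{d^3}3\Big)\le H\Big(\frac{\theta^3}{96}+\frac53d^3\Big),\label{eq:taylor}\\
\|\nabla\phi(V)-\nabla\hat\phi(V)\|&\le H(\theta d+d^2).\label{eq:taylor2}
\end{align}
Here we used Young's inequality in the form $\theta d^2\le\theta^3/48+8d^3/3$. We also have
\begin{equation}\label{eq:psi}
\psi\ge\|X\|_2^3+\nu^3\ge\theta^3/4 .
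\end{equation}
Inequalities \eqref{eq:taylor} and \eqref{eq:psi} show that $\cL^k\ge\bar\Phi(V^k)$.

Let $i\in S_k$ and $d=d_i^k$, and mark updated quantities with a plus sign. Then $X^+=X+E-\Top(X+E)$ with $E=(\Gamma(V^k)-\Gamma(W))/H$, and $\|E\|_*\le d$. Lemma~\ref{lem:top}(b), applied to each block, gives $\nu^+\le(1-\frac1r)\nu+\frac1rd$. By convexity, $r(\nu^+)^3\le(r-1)\nu^3+d^3$. Adding Lemma~\ref{lem:top}(a) and using \eqref{eq:psi}, we obtain
\[
\psi^+\le\psi-\|X\|_2^3-\nu^3+33d^3\le\psi-\frac{\theta^3}4+33d^3 .
\]
After the local update, with $V=V^k$ held fixed, the bracket of client $i$ in the definition of $\cL^k$ becomes $\phi(V^k)+H\psi^+/12$. By \eqref{eq:taylor}, its change is at most
\[
H\Big(\frac{\theta^3}{96}+\frac53d^3-6d^3-\frac{\theta^3}{48}+\frac{11}4d^3\Big)
=-H\Big(\frac{\theta^3}{96}+\frac{19}{12}d^3\Big)\le-\cE_i^k .
\]
The other brackets do not change. Passing from $V^k$ to $V^{k+1}$ then adds $Q^{k+1}(V^{k+1})-Q^{k+1}(V^k)\le0$. This proves the first inequality in \eqref{eq:descent}. Likewise, $Q^1(V^1)\le Q^1(V^0)$ and $\psi_i^1\le\omega_i/H_i^3$ give $\cL^1\le\inf\Phi+\Delta$, which completes \eqref{eq:descent}.

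For \eqref{eq:residual}, put $s_i=(\cE_i^k/H_i)^{1/3}$, so that $d_i\le s_i$ and $\theta_i\le5s_i$. The gradient of $6H_i\|V-W_i\|^3$ at $V^k$ has norm $18H_id_i^2$. By Lemma~\ref{lem:calculus}(b) and \eqref{eq:taylor2},
\[
\dist(0,\partial\bar\Phi(V^k))\le\eta_k+\frac1p\sum_{i=1}^pH_i(\theta_id_i+19d_i^2)\le\eta_k+\frac{24}p\sum_{i=1}^pH_i^{1/3}(\cE_i^k)^{2/3}.
\]
H\"older's inequality and \eqref{eq:same} finish the proof.
\end{proof}

We first record the asymptotic behavior of the method.

\begin{theorem}[Almost sure convergence]\label{thm:as}
Suppose that Assumption~\ref{ass:H} holds and that $\eta_k\to0$. Then the following statements hold almost surely.
\begin{enumerate}[label={\rm(\alph*)},nosep]
\item The series $\sum_k\cE^k$ converges, and $\dist(0,\partial\Phi(\bU(V^k),V^k))\to0$.
\item If $R$ is convex, or continuous relative to its domain, then $0\in\partial\Phi(\bU(V^*),V^*)$ for every limit point $V^*$ of $\{V^k\}$.
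\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:sampling} and \eqref{eq:descent}, $p_{\min}\cE^l\le\cL^l-\E_l\cL^{l+1}$ for every $l$. Summing over $l\ge k$ gives, for any choice of tolerances,
\begin{equation}\label{eq:tail}
\E_k\sum_{l\ge k}\cE^l\le\frac{\cL^k-\inf\Phi}{p_{\min}}\le\frac{\Delta}{p_{\min}} .
\end{equation}
Part (a) follows from the case $k=1$ and \eqref{eq:residual}.

Let $V^{k_j}\to V^*$. By \eqref{eq:descent} and lower semicontinuity, $V^*\in\dom R$. By (a), there are subgradients of $R$ at $V^{k_j}$ converging to $-\frac1p\sum_i\nabla\phi_i(V^*)$. This limit belongs to $\partial R(V^*)$: in the convex case because the graph of $\partial R$ is closed, and in the other case because $R(V^{k_j})\to R(V^*)$. Now use \eqref{eq:same}.
\end{proof}

Our main result bounds the number of communication rounds. Note that $V^k$ and $\cE^k$ are available to the server after $k-1$ rounds.

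\begin{theorem}[Round complexity]\label{thm:rounds}
Suppose that Assumption~\ref{ass:H} holds, as it does in both cases of Lemma~\ref{lem:verify}. Run Algorithm~\ref{alg:cubic} with $\eta_k\le\eta$ for all $k$, and let $\bar H$ and $\Delta$ be given by \eqref{eq:Delta}.
\begin{enumerate}[label={\rm(\alph*)}]
\item For $K\ge1$, let $\hat V$ be an iterate among $V^1,\dots,V^K$ with the smallest $\cE^k$. Then
\[
\Big(\E\dist^2\big(0,\partial\Phi(\bU(\hat V),\hat V)\big)\Big)^{1/2}\le\eta+31\,\bar H^{1/3}\Big(\frac{\Delta}{p_{\min}K}\Big)^{2/3}.
\]
\item Let $\epsilon>0$ and $\eta\le\epsilon/2$, and let $T$ be the first $k$ with $48\bar H^{1/3}(\cE^k)^{2/3}\le\epsilon$. Then $(\bU(V^T),V^T)$ is $\epsilon$-stationary, and
\[
\E[T-1]\le\frac{333\sqrt{\bar H}\,\Delta}{p_{\min}\,\epsilon^{3/2}} .
\]
\item If, in addition, $R$ is twice continuously differentiable near $V^T$ and $\nabla^2Q^T(V^T)\succeq0$, then $\nabla^2\Phi(\bU(V^T),V^T)\succeq-7\sqrt{\bar H\epsilon}\,I$.
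\end{enumerate}
\end{theorem}

\begin{proof}
Put $Z=\sum_{k\ge1}\cE^k$ and $c=\Delta/p_{\min}$. By \eqref{eq:tail}, $\E Z\le c$. Since $\cE^k$ is determined by $S_1,\dots,S_{k-1}$, the usual energy estimate for increasing processes gives
\[
\E Z^2\le2\sum_{k\ge1}\E\Big[\cE^k\,\E_k\sum_{l\ge k}\cE^l\Big]\le2c^2 .
\]

(a) We have $\min_{k\le K}\cE^k\le Z/K$ and $(\E Z^{4/3})^{1/2}\le(2c^2)^{1/3}$. Apply \eqref{eq:residual}, Minkowski's inequality, and $24\cdot2^{1/3}<31$.

(b) Stationarity follows from \eqref{eq:residual}. For $k<T$ we have $\cE^k>(\epsilon/48)^{3/2}\bar H^{-1/2}$. Hence $T-1\le48^{3/2}\sqrt{\bar H}\,Z\epsilon^{-3/2}$, and $48^{3/2}<333$.

(c) At $V^T$, the Hessian of $6H_i\|V-W_i\|^3$ has spectral norm at most $36H_id_i$, and $\|\nabla^2\phi_i(V^T)-B_i\|_2\le H_i(\theta_i+2d_i)$. With $s_i$ as in the proof of Lemma~\ref{lem:descent},
\[
\|\nabla^2\bar\Phi(V^T)-\nabla^2Q^T(V^T)\|_2\le\frac{43}p\sum_{i=1}^pH_is_i\le43\bar H^{2/3}(\cE^T)^{1/3}\le7\sqrt{\bar H\epsilon}.
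\]
By \eqref{eq:reduced}, $\nabla^2\bar\Phi$ is the Schur complement of the positive definite $\bU$-block of $\nabla^2\Phi$. The quadratic form of $\nabla^2\Phi$ at a direction $(\dot\bU,\dot V)$ is therefore at least that of $\nabla^2\bar\Phi$ at $\dot V$, and the claim follows.
\end{proof}

\begin{corollary}
Consider the squared loss with $R_i=\frac\lambda2\|\cdot\|^2$, and let $R$ be proper, lower semicontinuous and bounded below. With $H_i=8r\mu_i^2\lambda^{-3/2}$ and $\eta_k\le\epsilon/2$, Algorithm~\ref{alg:cubic} finds an $\epsilon$-stationary point in an expected number of rounds at most
\[
\frac{942\,\sqrt r\,\bar\mu\,\big(\bar\mu^2+R(V^0)-\inf R\big)}{p_{\min}\,\lambda^{3/4}\,\epsilon^{3/2}} .
\]
\end{corollary}

\begin{proof}
Lemma~\ref{lem:verify}(a) gives $\bar H=8r\bar\mu^2\lambda^{-3/2}$ and $\omega_i/(12H_i^2)\le\mu_i^2/128$. Since $0\le\phi_i\le\mu_i^2/2$, we get $\Delta\le\bar\mu^2+R(V^0)-\inf R$. Apply Theorem~\ref{thm:rounds}(b), noting that $333\sqrt8<942$.
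\end{proof}

\begin{remark}[Unbounded domains for general losses]
In Lemma~\ref{lem:verify}(b) it is enough that $\{\bar\Phi\le\bar\Phi(V^0)+1\}$ lie in the open ball of radius $b_0$. Add the indicator of the closed ball to $R$, and increase $H_i$ if necessary so that $12H_i^2\ge\omega_i$. By \eqref{eq:descent}, the iterates stay in the open ball, where the subdifferential is unchanged.
\end{remark}

\section{Nonsmooth Private Regularizers}

If $R_i$ is nonsmooth, $\phi_i$ need not be twice differentiable. The bounds on $C$ in Lemma~\ref{lem:blocks} remain valid, however, and they allow most gradients to be exchanged through a few coordinates. In this section neither the losses nor the regularizers need to be convex.

\subsection{Algorithm Description}

Fix $(\bU^0,V^0)$ with $\Phi^0:=\Phi(\bU^0,V^0)<\infty$.

\begin{assumption}\label{ass:level}
There is $b>0$ such that $\Phi(\bU,V)\le\Phi^0+1$ implies $\|V\|<b$ and $\|U_i\|<b$ for all $i$.
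\end{assumption}

This holds, for instance, for the squared loss with $\ell_1$-norm regularizers on both factors. Take $L$ and $h$ from Lemma~\ref{lem:blocks}, and set
\begin{equation}\label{eq:params}
\eta=\frac\epsilon{30},\qquad q=\Big(\frac{2L^2}{h\eta}\Big)^{2/3},\qquad \delta=\frac L{hq},\qquad \tau=\frac L{\sqrt q}.
\end{equation}
We take $\epsilon$ small enough that $q\ge4$ and $2\eta^2\le L$.

The basic operation is an \emph{exchange at $(U,V)$} between a client holding $U$ and the server holding $V$, both of norm at most $b$. The two sides keep an anchor $(\bar U,\bar V)$, of which the server knows only $\bar V$. They also share an orthonormal family $\cZ\subset\R^{r\times n}$, initially empty. Let $\Pi$ be the orthogonal projector onto its span, and let bars denote evaluation at the anchor. An exchange has two steps.
\begin{enumerate}[label={\rm(\roman*)}]
\item Using one bit each, the two sides check whether $\|U-\bar U\|>\delta$ or $\|V-\bar V\|>\delta$. If so, or if this is their first exchange, they \emph{refresh} as follows. The server sends $V$, the anchor becomes $(U,V)$, and the client sends $\nabla_Vf(\bar U,\bar V)$ and the blocks of $\bar D$. If $|\cZ|>2q$, the family is emptied. Then, while $\|\bar C(I-\Pi)\|_2>\tau$, the client sends a leading unit right singular vector of $\bar C(I-\Pi)$, which joins $\cZ$.
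\item For each $Z\in\cZ$, the server sends $\langle Z,V-\bar V\rangle$ and the client sends $\langle\bar CZ,U-\bar U\rangle$. The client and the server then form, respectively,
\begin{align*}
g_U&=\nabla_Uf(\bar U,\bar V)+\bar G(U-\bar U)+\bar C\,\Pi(V-\bar V),\\
g_V&=\nabla_Vf(\bar U,\bar V)+\bar D(V-\bar V)+\Pi\bar C^*(U-\bar U).
\end{align*}
\end{enumerate}

An \emph{update of client $i$ at $V$} starts with an exchange at $(U_i,V)$. The client computes
\begin{equation}\label{eq:prox}
U_i^+\in\argmin_{\|U\|\le b}\ \langle g_U,U\rangle+L\|U-U_i\|^2+R_i(U),
\end{equation}
sends the number $a_i:=\|U_i^+-U_i\|$, and sets $U_i\gets U_i^+$. After a second exchange at the new $(U_i,V)$, the server stores $Y_i\gets g_V$ and $W_i\gets V$. The vectors of a refresh can be sent together, so an update takes a bounded number of messages. The full method is Algorithm~\ref{alg:lazy}.

\begin{algorithm}[ht]
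\caption{FedMC-Lazy}\label{alg:lazy}
\DontPrintSemicolon
\KwIn{$(\bU^0,V^0)$, the radius $b$, and the parameters \eqref{eq:params}.}
Update every client at $V^0$.\;
\For{$k=1,2,\dots$}{
\textbf{[Server update]} Choose $V^k\in\argmin_{\|V\|\le b}R(V)+\frac1p\sum_i\big[\langle Y_i,V\rangle+L\|V-W_i\|^2\big]$.\;
\textbf{[Stopping test]} Put $d_i=\|V^k-W_i\|$ and $s_i=(d_i^2+a_i^2)^{1/2}$. If $\frac1p\sum_iL^2s_i^2\le32\eta^2$, return $(\bU,V^k)$.\;
\textbf{[Local update]} Draw $S_k$. Update at $V^k$ each $i\in S_k$ with $Ls_i\ge4\eta$.\;
}
\end{algorithm}

\subsection{Convergence Analysis}

\begin{lemma}\label{lem:exchange}
Every exchange satisfies $\|g_U-\nabla_Uf(U,V)\|\le\eta$ and $\|g_V-\nabla_Vf(U,V)\|\le\eta$. Suppose a client makes $N$ exchanges, at points forming a path of length $\Lambda$ in the norm $\|U\|+\|V\|$. Then the number of scalars transmitted in both directions is
\[
\cO\big(r^2n(q+\Lambda/\delta)+N\min\{rn,q\}\big).
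\]
\end{lemma}

\begin{proof}
In step (ii) both $U$ and $V$ are within $\delta$ of the anchor. By Lemma~\ref{lem:blocks}, linearizing either partial gradient at the anchor causes an error of at most $\frac h2(2\delta)^2=\eta/\sqrt q\le\eta/2$. Inserting $\Pi$ adds at most $\tau\delta=\eta/2$.

There are at most $1+\Lambda/\delta$ refreshes. Apart from the new vectors, each costs $\cO(r^2n)$ scalars. To count the vectors, consider $\chi=\|\bar C(I-\Pi)\|_F^2\in[0,L^2]$. A new vector is orthogonal to $\cZ$ and lowers $\chi$ by more than $\tau^2$. One refresh therefore adds at most $q$ vectors, and $|\cZ|\le\min\{rn,3q\}$ at all times. This bounds the cost of step (ii).

Moving the anchor by a distance $\xi$ raises $\chi$ by at most $2Lh\xi$, and these distances sum to at most $\Lambda$. Emptying $\cZ$ raises $\chi$ by at most $L^2\le\frac12\tau^2|\cZ|$. If $n_0$ vectors are sent in total, it follows that
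\[
\tau^2n_0\le L^2+2Lh\Lambda+\tfrac12\tau^2n_0 .
\]
Since $\tau^2=L^2/q=Lh\delta$, we get $n_0\le2q+4\Lambda/\delta$. Each vector costs $rn$ scalars.
\end{proof}

\begin{theorem}[Communication complexity]\label{thm:lazy}
Suppose that Assumption~\ref{ass:level} holds, and put $\Delta':=\Phi^0-\inf\Phi+2\eta^2/L$. Algorithm~\ref{alg:lazy} returns an $\epsilon$-stationary point after at most $450L\Delta'/(p_{\min}\epsilon^2)$ rounds in expectation. For every realization, the number of scalars transmitted, averaged over the clients, is at most an absolute constant times
\[
r^2n\Big(q+\frac{(Lh)^{1/3}\Delta'}{\epsilon^{5/3}}\Big)+\min\{rn,q\}\,\frac{L\Delta'}{\epsilon^2},
\qquad\text{where } q=\Big(\frac{60L^2}{h\epsilon}\Big)^{2/3}.
\]
\end{theorem}

\begin{proof}
At any moment between updates, let $V$ be the current server iterate, and define $d_i$ and $s_i$ with respect to it. Put $\cL=R(V)+\frac1p\sum_i\cL_i$, where
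\[
\cL_i=f_i(U_i,W_i)+R_i(U_i)+\langle Y_i,V-W_i\rangle+Ld_i^2+\frac L4a_i^2 .
\]
By Lemma~\ref{lem:blocks}, each partial gradient of $f_i$ is $L$-Lipschitz in each variable on the balls of radius $b$. Lemma~\ref{lem:exchange} and the inequality $\eta x\le\eta^2/L+Lx^2/4$ give
\begin{equation}\label{eq:low}
\cL_i\ge f_i(U_i,V)+R_i(U_i)+\frac L4s_i^2-\frac{\eta^2}L .
\end{equation}
Comparing $U_i^+$ with $U_i$ in \eqref{eq:prox} shows that this step changes $f_i(\cdot,V)+R_i$ by at most $\eta a_i^+-\frac L2(a_i^+)^2$. After an update, therefore,
\begin{equation}\label{eq:up}
\cL_i^+\le f_i(U_i,V)+R_i(U_i)+\frac{\eta^2}L .
\end{equation}
In particular, $\cL\le\Phi^0+\eta^2/L$ after the initialization. Every later update has $Ls_i\ge4\eta$, so by \eqref{eq:low} and \eqref{eq:up} it lowers $\cL_i$ by at least $Ls_i^2/8\ge2\eta^2/L$. Server steps do not increase $\cL$. Using \eqref{eq:low} again, we have at all times
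\begin{equation}\label{eq:budget}
\Phi(\bU,V)+\frac L{8p}\sum_{\text{updates}}s^2+\frac L{4p}\sum_{i=1}^pa_i^2\le\Phi^0+\frac{2\eta^2}L .
\end{equation}
The first sum runs over all updates made after the initialization, and $s$ is the value of $s_i$ just before the update. By Assumption~\ref{ass:level}, the ball constraints are never active.

Suppose the algorithm stops. Let $U_i^-$ be the factor of client $i$ before its last update, and let $g_U$ be the estimate used in \eqref{eq:prox} during that update. Lemma~\ref{lem:calculus} gives
\[
-g_U-2L(U_i-U_i^-)\in\partial R_i(U_i),\qquad -\frac1p\sum_{i=1}^p\big[Y_i+2L(V-W_i)\big]\in\partial R(V).
\]
Thus $\partial\Phi(\bU,V)$ contains an element whose $U_i$-component has norm at most $(\eta+3La_i+Ld_i)/p$ and whose $V$-component has norm at most $\frac1p\sum_i(\eta+3Ld_i)$. Hence
\[
\dist^2(0,\partial\Phi(\bU,V))\le5\eta^2+\frac{27}p\sum_{i=1}^pL^2s_i^2\le869\eta^2\le\epsilon^2 .
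\]

If the algorithm does not stop in round $k$, the clients with $Ls_i\ge4\eta$ contribute more than $16\eta^2$ to $\frac1p\sum_iL^2s_i^2$. By \eqref{eq:sampling}, $\cL$ then falls by at least $2p_{\min}\eta^2/L$ in conditional expectation. Its total decrease is at most $\Delta'$, which proves the bound on the rounds.

It remains to count scalars. By \eqref{eq:budget}, the average number of updates per client is at most $1+L\Delta'/(2\eta^2)\le L\Delta'/\eta^2$, and each update contains two exchanges. The length $\Lambda_i$ of the path of client $i$ is its latest $a_i$ plus the sum of $d_i+a_i$, taken just before each of its updates after the initialization. At such an update, $d_i+a_i\le\sqrt2s_i\le\frac3\eta\cdot\frac{Ls_i^2}8$. For the latest value, $a_i\le\frac3\eta\cdot\frac{La_i^2}4+\frac\eta{3L}$. Thus \eqref{eq:budget} yields
\[
\frac1p\sum_{i=1}^p\Lambda_i\le\frac{3\Delta'}\eta+\frac\eta{3L}\le\frac{4\Delta'}\eta .
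\]
Since $1/\delta=(4Lh)^{1/3}\eta^{-2/3}$, Lemma~\ref{lem:exchange} completes the proof.
\end{proof}

\section{Conclusion}

With smooth, strongly convex private regularizers, an $\epsilon$-stationary point of the federated MC problem can be found in $\cO(\epsilon^{-3/2})$ rounds with messages of $\cO(rn)$ numbers, under partial participation and with a nonsmooth shared regularizer. This improves the $\cO(\epsilon^{-2})$ bound of \cite{hytla} for these models. With arbitrary private regularizers, fixed rank and $n\ge1/\epsilon$, the communication per client falls to $\cO(n\epsilon^{-5/3})$ numbers.

These are worst-case bounds on communication, and we report no experiments. \texttt{FedMC-Cubic} needs more computation and memory per round than \texttt{FedMC-ADMM}, and its constant grows as $\lambda$ decreases. The clients send only information computed from derivatives and step lengths, but this is not a formal privacy guarantee, since gradients can already reveal ratings \cite{chai}. We leave open whether the exponent $3/2$ is optimal, and whether a dimension-free bound of $o(\epsilon^{-2})$ rounds is possible with nonsmooth private regularizers.

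\end{document}
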